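\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}
\title{Near-Linear Bandwidth Lower Bounds for Secure Groupcast\\ Against Coalitions with Polynomial Key Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keys are handed out to $K$ receivers. Afterwards any $N$ of them may be selected, and one broadcast must deliver a message to them while keeping it secret from the coalition of the other $E=K-N$. This is secure groupcast with colluding eavesdroppers, also called one-time unconditionally secure broadcast encryption. With keys as long as the message, a broadcast of $\min(N,E+1)$ message lengths suffices. We ask how much longer keys can save.

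Our lower bounds hold for all key distributions, all linear or non-linear codes, and all message lengths. Let $\alpha$ be the key storage per message bit. 1) If $\alpha$ is polynomial in $K$ and $N\le K^{1-\epsilon}$ for a fixed $\epsilon>0$, then the minimum bandwidth is $\Theta(N)$, so separate one-time pads are order optimal. 2) For every $N$ and $E$, with $N_0=\min(N,E)$, the minimum bandwidth is $N_0^{1-o(1)}$ whenever $\log\alpha\le N_0^{o(1)}$. 3) Shannon-type inequalities on the keys, messages and broadcasts cannot prove a bound above $4\sqrt K+8$ once $\alpha\ge 17K$. For $N=E$ they therefore miss the true bandwidth by a factor $K^{1/2-o(1)}$ at this storage. The main proof establishes an information inequality for sparse groups and applies it repeatedly to growing blocks of receivers.
\end{abstract}

\section{Introduction}
The one-time pad \cite{Shannon} spends one key bit and one broadcast bit per message bit. To reach $N$ receivers one can use $N$ separate pads and pay $N$ times the bandwidth. Correlated keys can lower this cost. The secure groupcast problem of Sun \cite{Sun} measures the saving for a given key distribution and a given group, and the bandwidth converse in \cite{Sun} identifies it with a kind of common information among the qualified keys.

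Keys are normally distributed before the group is known, so the same keys must contain suitable common information for every possible group. This leads to a tradeoff between the {\em key storage} $\alpha$ and the {\em broadcast bandwidth} $\beta$, both counted per message bit. If the eavesdropping receivers act separately, moderate storage is enough for the best possible bandwidth, since $\alpha=N$ achieves $\beta=1$ \cite{SunCompound}.

\subsection*{Colluding Eavesdroppers}
Suppose instead that the $E=K-N$ eavesdropping receivers pool their keys. Every choice of the group then gives an instance of the secure multicast problem of \cite{Sun}, whose single eavesdropper holds all the outside keys. Solving all these instances with one key assignment is the problem of one-time broadcast encryption \cite{FiatNaor,BFS}.

The two ends of its tradeoff are far apart. Storage $\alpha=1$ allows $\beta=\min(N,E+1)$, while $\beta=1$ needs $\alpha=\binom{K-1}{N-1}$ \cite{BlundoCresti,KYDB}. Intermediate schemes have been known since 1996 \cite{BFS}, but the strong converse bounds for this range assume a special form of the keys or of the broadcast \cite{LubyStaddon,AustrinKreitz,DLY}. They leave open whether cleverly correlated keys, non-linear coding and amortization over very long messages could combine polynomial storage with bandwidth $\sqrt K$, or even constant bandwidth, when $N=E$. We show that they cannot.

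\subsection*{Main Results and Techniques}
\begin{itemize}
\item We prove a family of bandwidth converses, valid for every scheme and all $N,E,\alpha$ (Theorem \ref{thm:main}).
\item For polynomial storage and $N\le K^{1-\epsilon}$ with $\epsilon>0$ fixed, the minimum bandwidth is $\Theta(N)$. For arbitrary $N,E$ and $N_0=\min(N,E)$, it is $N_0^{1-o(1)}$ as long as $\log\alpha\le N_0^{o(1)}$. In both cases a scheme with $\alpha=1$ gives the upper bound (Theorem \ref{thm:order}).
\item Shannon-type inequalities on the variables of the problem stop at $O(\sqrt K)$, already for storage $17K$ (Theorem \ref{thm:barrier}).
\item The converse tolerates small constant error and leakage, and extends to interactive group key agreement (Theorem \ref{thm:robust}).
\end{itemize}

The proof has two parts. The first concerns a {\em sparse} group, of size about the square root of the population. We observe many independent transmissions to random groups and track how much they reveal about the keys. A potential function shows that one transmission must carry information proportional to the group size, up to a factor logarithmic in the storage.

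The second part removes the sparsity assumption. We view a transmission to a large group through the keys of a subpopulation in which the group is sparse. The first part then shows that a {\em block} of qualified receivers sees much more of the transmission than one receiver does. We treat the blocks as new receivers and repeat. For $N=E$ and polynomial storage, successive rounds give $K^{1/2},K^{2/3},K^{3/4},\ldots$, up to logarithmic factors.

Earlier work, including the sources of the tools we use, is discussed in Section \ref{sec:prior}.

\bigskip
{\it Notation: $[i:j]$ is the set of integers from $i$ to $j$. We write $Z_{\cT}=(Z_k:k\in\cT)$ and $Z_{i:j}=Z_{[i:j]}$. The complement of $\cQ\subset[1:K]$ is $\cQ^c$, and $\cT+k$ means $\cT\cup\{k\}$. For a non-negative vector $x$, $|x|$ is the sum of its entries. Logarithms have base $2$ unless another base is shown.}

\section{Problem Statement}\label{sec:model}
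Fix $N,E\ge1$ and let $K=N+E$. All random variables have finite alphabets, of arbitrary size. A {\em scheme} consists of keys $Z_1,\ldots,Z_K$ with any joint distribution, a message $W$ with $H(W)>0$ and
\begin{equation}
I(W;Z_{1:K})=0, \label{eq:ind}
\end{equation}
and a broadcast $X_{\cQ}$ for every $\cQ\subset[1:K]$ with $|\cQ|=N$. The broadcast is any function of $(W,Z_{1:K})$, possibly randomized. Receiver $k$ holds $Z_k$. Everybody is told $\cQ$ free of charge. For every $\cQ$ we require
\begin{align}
\mbox{[Correctness]}\quad & H(W\mid X_{\cQ},Z_k)=0\quad\mbox{for all }k\in\cQ,\label{eq:corr}\\
\mbox{[Security]}\quad & I(W;X_{\cQ},Z_{\cQ^c})=0.\label{eq:sec}
\end{align}
The scheme has storage $\alpha$ and bandwidth $\beta$ if
\begin{equation}
H(Z_k)\le\alpha H(W)\ \mbox{ for all }k,\qquad H(X_{\cQ})\le\beta H(W)\ \mbox{ for all }\cQ. \label{eq:ab}
\end{equation}
Entropy is at most length, so lower bounds under (\ref{eq:ab}) also apply to the lengths of keys and broadcasts. For $\alpha\ge1$, let $\beta^*(N,E,\alpha)$ be the infimum of $\beta$ over schemes with storage $\alpha$. The message length is unrestricted in this infimum.

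We will use the monotonicity
\begin{equation}
\beta^*(N',E',\alpha)\le\beta^*(N,E,\alpha)\qquad(1\le N'\le N,\ 1\le E'\le E). \label{eq:mono}
\end{equation}
To see it, keep $N'+E'$ of the receivers. Of the others, put $N-N'$ in every group and leave the rest out of every group.

\section{Main Results}
\subsection{Converse on the Broadcast Bandwidth}
\begin{theorem}\label{thm:main}
{\normalfont[Bandwidth Converse]}
Let $r\ge1$ and $\kappa\ge2$ be integers. Every scheme with storage $\alpha$ and bandwidth $\beta$ satisfies
\begin{equation}
\beta\ \ge\ \min\left\{\frac{N}{4D^{r}},\ \frac{(E/\kappa)^{r/(r+1)}}{1120\,D^{r/2}}\right\},
\qquad\mbox{where } D=14\big\lceil\log_\kappa(K\alpha)\big\rceil. \label{eq:main}
\end{equation}
\end{theorem}

Section \ref{sec:main} contains the proof. The parameter $r$ is the number of rounds of the block argument. More rounds bring the exponent of $E$ closer to $1$ and cost more factors of $D$. The parameter $\kappa$ spends surplus eavesdroppers to make $D$ smaller. The numerical constants have not been optimized.

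\begin{example}
Let $N=E=K/2$, let $\alpha$ be polynomial in $K$, and take $\kappa=2$. For $r=1,2,3$, the bound (\ref{eq:main}) has order
\[
\frac{K^{1/2}}{(\log K)^{1/2}},\qquad \frac{K^{2/3}}{\log K},\qquad \frac{K^{3/4}}{(\log K)^{3/2}}.
\]
\end{example}

\subsection{The Order of the Minimum Bandwidth}
We compare the converse with three known schemes.

\begin{example}\label{ex:schemes}
Let $W$ be uniform over a finite field that contains distinct elements $x_1,\ldots,x_K$.
\begin{enumerate}
\item Give the receivers independent uniform symbols and send $(W+Z_k:k\in\cQ)$. This has $\alpha=1$ and $\beta=N$.
\item Let $Z_k=p(x_k)$, where $p$ is a uniform polynomial of degree at most $E$. Send the polynomial $X_{\cQ}(x)=p(x)+W\prod_{e\notin\cQ}(x-x_e)$. Receiver $k\in\cQ$ recovers $W$ from $X_{\cQ}(x_k)-Z_k$. The broadcast is independent of $W$ and determines $Z_{\cQ^c}$, so (\ref{eq:sec}) holds. This is the scheme of \cite[Theorem 3]{SunCompound} in polynomial form. It has $\alpha=1$ and $\beta=E+1$.
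\item Split the receivers into $\lceil K/g\rceil$ cells of size at most $g$. Give an independent key to every non-empty subset of every cell. For each cell that meets $\cQ$, pad $W$ with the key of the intersection. These are combinatorial keys in the sense of \cite{Sun}, with $\alpha=2^{g-1}$ and $\beta=\lceil K/g\rceil$.
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:order}
{\normalfont[Order of the Minimum Bandwidth]}
Write $\beta^*=\beta^*(N,E,\alpha)$ and $N_0=\min(N,E)$.
\begin{enumerate}
\item For all $\epsilon\in(0,1)$ and $C>0$ there is $c>0$ such that
\[
cN\le\beta^*\le N\qquad\mbox{whenever } N\le K^{1-\epsilon}\mbox{ and }1\le\alpha\le K^C.
\]
\item For all $N,E$ and $\alpha\ge1$, with $D_0=14\lceil\log(2N_0\alpha)\rceil$,
\begin{equation}
\frac{N_0}{2240\,D_0\,2^{1.5\sqrt{\log N_0\,\log D_0}}}\ \le\ \beta^*\ \le\ N_0+1. \label{eq:order}
\end{equation}
In particular, $\beta^*=N_0^{1-o(1)}$ as $N_0\to\infty$ if $\log\alpha\le N_0^{o(1)}$.
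\item Fix $\epsilon\in(0,1)$. For all large $N_0$, bandwidth $\beta\le N_0^{1-\epsilon}$ requires $\log\alpha\ge N_0^{\epsilon^2/7}$. Moreover, every scheme has $\log(2N_0\alpha)\ge c_0N_0/\beta^2$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{theorem}

The derivation from Theorem \ref{thm:main} is in Section \ref{sec:order}.

\begin{remark}\label{rem:gap}
Part 1 does not extend to $N=E$, where the third scheme of Example \ref{ex:schemes} has bandwidth $O(K/\log K)$ with storage $K$. Some loss is therefore necessary in part 2. We do not know whether the factor $2^{1.5\sqrt{\log N_0\log D_0}}$ can be removed. When $\log\alpha$ is a fixed power of $N_0$, our upper and lower bounds have different exponents.
\end{remark}

\subsection{Shannon-Type Inequalities Stop at $\sqrt K$}
A {\em polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. Write $h(\cA\mid\cB)=h(\cA\cup\cB)-h(\cB)$. A converse is of {\em Shannon type} if it follows from the entropy constraints of the problem and the polymatroid axioms, applied to the keys, messages and broadcasts. We allow such a converse to use any number of transmissions to each group.

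\begin{theorem}\label{thm:barrier}
{\normalfont[Limit of Shannon-Type Converses]}
Let $K\ge2$, and let $(\cQ_i)$ be a finite list of non-empty subsets of $[1:K]$, with repetitions allowed. There is a polymatroid $h$ on the symbols $Z_k,W_i,X_i$ in which the $W_i$ have rank $1$ and are independent of each other and of the keys, and in which
\[
h(X_i\mid W_i,Z_{1:K})=0,\qquad h(W_i\mid X_i,Z_k)=0\ \ (k\in\cQ_i),\qquad h(W_i\mid X_i,Z_{\cQ_i^c})=1,
\]
\[
h(Z_k)\le17K,\qquad h(X_i)\le4\sqrt K+8.
\]
The same holds with one common message $W$ in place of the $W_i$.
\end{theorem}

The construction is given in Section \ref{sec:barrier}. For $N=E$ and $\alpha=17K$, the best Shannon-type bound on the bandwidth is thus $O(\sqrt K)$, while the true value is $K^{1-o(1)}$. Remark \ref{rem:copy} points out the step of our proof that goes beyond the polymatroid axioms.

\section{Generalizations}
The proof of Theorem \ref{thm:main} uses only the three inequalities in the next statement.

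\begin{theorem}\label{thm:robust}
{\normalfont[General Form]}
Let $R>0$. Suppose that for each $N$-subset $\cQ$ there is a pair $(W_{\cQ},X_{\cQ})$, jointly distributed with $Z_{1:K}$, such that
\begin{align}
H(Z_k)&\le\alpha R\qquad(k\in[1:K]),\label{eq:h1}\\
I(W_{\cQ},X_{\cQ};Z_{1:K})&\le\beta R,\label{eq:h2}\\
H(W_{\cQ}\mid X_{\cQ},Z_{\cQ^c})-H(W_{\cQ}\mid X_{\cQ},Z_k)&\ge R\qquad(k\in\cQ).\label{eq:h3}
\end{align}
Then (\ref{eq:main}) holds for all integers $r\ge1$ and $\kappa\ge2$.
\end{theorem}

Theorem \ref{thm:main} is the case $W_{\cQ}=W$ and $R=H(W)$. Indeed, (\ref{eq:ind}) gives $I(W,X_{\cQ};Z_{1:K})=I(X_{\cQ};Z_{1:K}\mid W)\le H(X_{\cQ})$, and (\ref{eq:corr}) and (\ref{eq:sec}) give (\ref{eq:h3}).

\subsection{Error and Leakage}
Let $W$ consist of $L_W\ge1$ uniform bits. Suppose that each qualified receiver errs with probability at most $0.05$, and that the coalition learns at most $0.05L_W$ bits. By Fano's inequality, the left side of (\ref{eq:h3}) is at least $0.9L_W-0.29\ge L_W/2$. Hence (\ref{eq:main}) holds with $(2\alpha,2\beta)$ in place of $(\alpha,\beta)$. This covers the vanishing error and leakage allowed in \cite{Sun}.

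\subsection{Interactive Group Key Agreement}
Suppose that there is no transmitter. The members of $\cQ$ hold a public discussion with transcript $X_{\cQ}$ and agree exactly on a key $W_{\cQ}$ of entropy $R$, which is independent of $(X_{\cQ},Z_{\cQ^c})$, as in \cite{BeimelChor,BFS}. Count any local randomness as part of the stored keys. If $H(Z_k)\le\alpha R$ and $H(X_{\cQ})\le\beta R$, then (\ref{eq:h1})--(\ref{eq:h3}) hold with $\beta+1$ in place of $\beta$, and so does (\ref{eq:main}). The number of rounds of discussion does not matter.

\section{Related Work}\label{sec:prior}
\subsubsection*{Secure Groupcast}
The model and the bandwidth metric come from \cite{Sun}. Its bandwidth converse studies the information that the message and the broadcast carry about several qualified keys, given part of an eavesdropper's key. Our function $a(b,t)$ below is a quantity of the same kind. Key design for an unknown group, without collusion, is the subject of \cite{SunCompound}. That paper observes that the optimality of known broadcast encryption schemes is largely unknown for want of converses, and it names collusion as a further direction.

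\subsubsection*{Unconditionally Secure Broadcast Encryption}
Broadcast encryption was formalized by Fiat and Naor \cite{FiatNaor}. Tight storage bounds are known when the group key is computed without communication \cite{BlundoCresti} and when the broadcast is exactly as long as the message \cite{KYDB}. Schemes that trade bandwidth for storage are given in \cite{BFS,PGM,WatanabeShikata}. This literature often has a larger population and bounds the coalition size by $E$. Our lower bounds apply there too, by keeping only $N+E$ receivers.

\subsubsection*{Converses for Restricted Schemes}
Luby and Staddon \cite{LubyStaddon} prove essentially tight tradeoffs in a combinatorial model where each receiver holds a subset of a pool of keys. Austrin and Kreitz \cite{AustrinKreitz} treat a large class of subset cover schemes. Damg{\aa}rd, Larsen and Yakoubov \cite{DLY} bound the length of a related broadcast when subsets of a fixed size share independent keys. We know of no published converse for unrestricted keys, codes and message lengths that excludes polynomial storage together with bandwidth $\sqrt K$ at $N=E$.

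\subsubsection*{Origins of the Tools}
The induction in Lemma \ref{lem:sparse} is modeled on Nayak's bound for quantum random access codes \cite{Nayak}, with our potential in the role of the von Neumann entropy. Concavity of a randomized submodular function along non-negative directions is a standard tool in submodular optimization \cite{CCPV}. Conditionally independent copies are the device of Zhang and Yeung \cite{ZhangYeung}. Symmetrization by space sharing is also standard; see \cite{SunCompound}. Theorem \ref{thm:barrier} is in the spirit of Csirmaz's limit on Shannon-type bounds for secret sharing \cite{Csirmaz}.

\section{Proofs}
\subsection{An Inequality for Sparse Groups}
In the following lemma $Y_1,\ldots,Y_m$ are keys, $Y_0$ is side information, and $J_{\cA}$ represents a transmission to the group $\cA$. Any unit of information may be used.

\begin{lemma}\label{lem:sparse}
For integers $1\le n\le m$ and $\kappa\ge2$ there is a probability distribution $\pi$ on $[0:m-n]$, depending only on $n,m,\kappa$, with the following property. Let $Y=(Y_0,\ldots,Y_m)$, and for each $n$-subset $\cA\subset[1:m]$ let $J_{\cA}$ be jointly distributed with $Y$. Suppose that for a number $c>0$, a function $v$, and every $\cA$,
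\[
I(J_{\cA};Y_{1:m}\mid Y_0)=c,\qquad
I(J_{\cA};Y_k\mid Y_0,Y_{\cT})=v(|\cT|)\quad(k\in\cA,\ \cT\subset[1:m]\setminus\cA).
\]
Then, with $H_0=H(Y_{1:m}\mid Y_0)$,
\begin{equation}
n\sum_{\tau=0}^{m-n}\pi(\tau)v(\tau)\ \le\ c\left(\log_\kappa\frac{H_0}{c}+\frac{2\kappa n^2}{m}+4\right). \label{eq:sparse}
\end{equation}
\end{lemma}

{\it Proof:} The chain rule gives $0\le v(\tau)\le c\le H_0$. Set $v(\tau)=0$ for $\tau>m-n$.

\medskip\noindent{\bf Step 1: random collections of transmissions.}
For each $\cA$, draw a sequence of copies of $J_{\cA}$ from its conditional distribution given $Y$. Take all the copies, for all $\cA$, conditionally independent given $Y$. For a vector $x=(x_{\cA})$ of non-negative integers, let $J^x$ consist of the first $x_{\cA}$ copies for each $\cA$. For $\cT\subset[1:m]$ define
\begin{equation}
f_{\cT}(x)=I(J^x;Y\mid Y_0,Y_{\cT})=H(J^x\mid Y_0,Y_{\cT})-\sum_{\cA}x_{\cA}H(J_{\cA}\mid Y). \label{eq:f}
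\end{equation}
Then $0\le f_{\cT}\le H_0$. Conditional entropy is subadditive, and the copies for a given $\cA$ are exchangeable. So (\ref{eq:f}) gives, for any vectors $x,y_1,y_2,\ldots$,
\begin{equation}
f_{\cT}\Big(x+\sum_iy_i\Big)-f_{\cT}(x)\le\sum_i\big(f_{\cT}(x+y_i)-f_{\cT}(x)\big). \label{eq:dr}
\end{equation}
In particular $f_\emptyset(x)\le c|x|$.

For a non-negative real vector $\mu=(\mu_{\cA})$, let $x$ have independent Poisson entries with means $\mu_{\cA}$, and put $\Phi_{\cT}(\mu)=\Ex f_{\cT}(x)$. Apply (\ref{eq:dr}) to independent Poisson vectors, where $x$ has mean $\nu$ and each of $y_1,\ldots,y_\kappa$ has mean $\nu'$. Taking expectations and rearranging,
\begin{equation}
\Phi_{\cT}(\nu+\nu')\ge\frac1\kappa\Phi_{\cT}(\nu+\kappa\nu')+\Big(1-\frac1\kappa\Big)\Phi_{\cT}(\nu). \label{eq:concave}
\end{equation}
Our potential is
\[
S_{\cT}(\mu)=\sum_{j\ge0}\kappa^{-j}\,\Phi_{\cT}(\kappa^j\mu).
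\]
It is non-negative and finite.

\medskip\noindent{\bf Step 2: one receiver.}
Fix $\cT$ and $k\notin\cT$, and suppose that $\mu$ is supported on sets disjoint from $\cT$. Write $\mu=\mu^0+\mu^1$, where $\mu^1$ is the part of $\mu$ on the sets that contain $k$. Put $\mu^+=\mu^0+\kappa\mu^1$. We claim that
\begin{equation}
S_{\cT}(\mu)\ \ge\ \frac1\kappa S_{\cT}(\mu^+)+\Big(1-\frac1\kappa\Big)S_{\cT+k}(\mu^0)+v(|\cT|)\big(1-e^{-|\mu^1|}\big). \label{eq:step}
\end{equation}

Let $\Psi=\Phi_{\cT}-\Phi_{\cT+k}$. By the chain rule, $\Psi(\nu)$ is the average of $I(J^x;Y_k\mid Y_0,Y_{\cT})$ over a Poisson vector $x$ with mean $\nu$. Hence $\Psi$ is bounded, non-negative, and non-decreasing in every coordinate. Using $\mu\ge\mu^+/\kappa$ and (\ref{eq:concave}) for $\cT+k$,
\begin{align*}
\Phi_{\cT}(\mu)&=\Psi(\mu)+\Phi_{\cT+k}(\mu^0+\mu^1)\\
&\ge\Psi(\mu^+/\kappa)+\frac1\kappa\Phi_{\cT+k}(\mu^+)+\Big(1-\frac1\kappa\Big)\Phi_{\cT+k}(\mu^0)\\
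&=\frac1\kappa\Phi_{\cT}(\mu^+)+\Big(1-\frac1\kappa\Big)\Phi_{\cT+k}(\mu^0)+\Psi(\mu^+/\kappa)-\frac1\kappa\Psi(\mu^+).
\end{align*}
Apply this to $\kappa^j\mu$, multiply by $\kappa^{-j}$, and sum over $j\ge0$. The terms in $\Psi$ telescope:
\[
\sum_{j\ge0}\Big(\kappa^{-j}\Psi(\kappa^{j-1}\mu^+)-\kappa^{-j-1}\Psi(\kappa^j\mu^+)\Big)=\Psi(\mu^+/\kappa)\ge\Psi(\mu^1).
\]
A Poisson vector with mean $\mu^1$ is non-zero with probability $1-e^{-|\mu^1|}$. In that event $J^x$ includes a copy of some $J_{\cA}$ with $k\in\cA$ and $\cA\cap\cT=\emptyset$, so $I(J^x;Y_k\mid Y_0,Y_{\cT})\ge v(|\cT|)$. This proves (\ref{eq:step}).

\medskip\noindent{\bf Step 3: all receivers.}
Let $s=e^{-\kappa n^2/m}$. Let $\xi_1,\ldots,\xi_m$ be independent, each equal to $\kappa$ with probability $1/\kappa$ and to $0$ otherwise. For $k\in[0:m]$ define
\[
\mu^{(k)}_{\cA}=s\binom mn^{-1}\prod_{l\in\cA,\ l\le k}\xi_l,\qquad \cT_k=\{l\le k:\xi_l=0\},
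\]
and for $k\ge1$ let $w_k=\sum_{\cA\ni k}\mu^{(k-1)}_{\cA}$. The vector $\mu^{(k)}$ is supported on sets disjoint from $\cT_k$. Given $(\mu^{(k-1)},\cT_{k-1})=(\mu,\cT)$, the next pair is $(\mu^+,\cT)$ with probability $1/\kappa$ and $(\mu^0,\cT+k)$ otherwise. We can therefore apply (\ref{eq:step}) for $k=1,\ldots,m$ in turn. Dropping the last potential, and using $1-e^{-w}\ge w-w^2/2$ and $0\le v\le c$, we get
\begin{equation}
S_\emptyset(\mu^{(0)})\ \ge\ \sum_{k=1}^m\Ex\big[w_k\,v(|\cT_{k-1}|)\big]-\frac c2\sum_{k=1}^m\Ex w_k^2. \label{eq:total}
\end{equation}

Since $\Ex\xi_l=1$, we have $\sum_k\Ex w_k=sn$. Also, $w_k>0$ implies $|\cT_{k-1}|\le m-n$. Thus
\[
\pi(\tau)=\frac1{sn}\sum_{k=1}^m\Ex\big[w_k\,\mathbf 1\{|\cT_{k-1}|=\tau\}\big]
\]
is a probability distribution on $[0:m-n]$ that depends only on $n,m,\kappa$. The first sum in (\ref{eq:total}) equals $sn\sum_\tau\pi(\tau)v(\tau)$.

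For the second sum, let $\cA,\cA'$ be independent uniform $n$-subsets. Since $\Ex\xi_l^2=\kappa$,
\[
\sum_k\Ex w_k^2=s^2\,\Ex\sum_{k\in\cA\cap\cA'}\kappa^{|\cA\cap\cA'\cap[1:k-1]|}\le s^2\,\Ex\,\kappa^{|\cA\cap\cA'|}.
\]
Now $\kappa^{|\cA\cap\cA'|}=\sum_{\cU\subset\cA}(\kappa-1)^{|\cU|}\mathbf 1\{\cU\subset\cA'\}$, and $\Pr(\cU\subset\cA')\le(n/m)^{|\cU|}$. So the last expectation is at most $(1+(\kappa-1)n/m)^n\le1/s$, and $\sum_k\Ex w_k^2\le s$.

\medskip\noindent{\bf Step 4: the initial potential.}
We have $\Phi_\emptyset(\kappa^j\mu^{(0)})\le\min(cs\kappa^j,H_0)$. Let $j_0=\lceil\log_\kappa(H_0/(cs))\rceil\ge0$. Use the first bound for $j<j_0$ and the second for $j\ge j_0$ to obtain
\[
S_\emptyset(\mu^{(0)})\le cs\,j_0+2\kappa^{-j_0}H_0\le cs\Big(\log_\kappa\frac{H_0}{cs}+3\Big).
\]
Insert these estimates in (\ref{eq:total}) and divide by $s$. Since $\log_\kappa(1/s)=\kappa n^2/(m\ln\kappa)\le2\kappa n^2/m$, this gives (\ref{eq:sparse}).\hfill\QED

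\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:robust}: Converse on $\beta$}\label{sec:main}
It suffices to prove Theorem \ref{thm:robust}. Put $J_{\cQ}=(W_{\cQ},X_{\cQ})$. For $k\in\cQ$ and $\cT\subset\cQ^c$,
\begin{align}
I(J_{\cQ};Z_k\mid Z_{\cT})&\ge H(W_{\cQ}\mid X_{\cQ},Z_{\cT})-H(W_{\cQ}\mid X_{\cQ},Z_{\cT},Z_k)\notag\\
&\ge H(W_{\cQ}\mid X_{\cQ},Z_{\cQ^c})-H(W_{\cQ}\mid X_{\cQ},Z_k)\ \overset{(\ref{eq:h3})}{\ge}\ R. \label{eq:value}
\end{align}
In particular $\alpha\ge1$ and $\beta\ge1$. From here on we use only (\ref{eq:h1}), (\ref{eq:h2}) and (\ref{eq:value}).

\subsubsection{Symmetrization}
Take an independent copy of the system for each permutation $\sigma$ of $[1:K]$. Replace $Z_k$ by $(Z^\sigma_{\sigma(k)})_\sigma$ and $J_{\cQ}$ by $(J^\sigma_{\sigma(\cQ)})_\sigma$. Information adds over the copies, so the three inequalities hold with $K!\,R$ in place of $R$. We take $K!\,R$ as the unit of information.

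For $\cB\subset\cQ$ and $\cT\subset\cQ^c$, the quantity $I(J_{\cQ};Z_{\cB},Z_{\cT})$ now depends only on $b=|\cB|$ and $t=|\cT|$. So for $b\in[1:N]$ and $t\in[0:E]$ we may define
\[
a(b,t)=I(J_{\cQ};Z_{\cB}\mid Z_{\cT}),\qquad g(t)=I(J_{\cQ};Z_{\cT}).
\]
These satisfy
\begin{equation}
1\le a(b,t)\le\beta,\qquad 0=g(0)\le g(1)\le\cdots\le g(E)\le\beta,\qquad H(Z_{1:K})\le K\alpha. \label{eq:basic}
\end{equation}
Let $\lambda=\lceil\log_\kappa(K\alpha)\rceil\ge1$, so that $D=14\lambda$.

\subsubsection{From Blocks to Larger Blocks}
\begin{lemma}\label{lem:block}
Let $b,n,d$ be positive integers with $nb\le N$ and $\kappa n^2\le\lambda d$, and put $\ell=db$. If $t',t''$ are integers with $\ell\le t'\le t''\le E-\ell$, then
\begin{equation}
n\sum_{t=t'}^{t''}a(b,t)\ \le\ 7\lambda\left(\sum_{t=t'}^{t''+\ell}a(nb,t)+\ell\beta\right). \label{eq:block}
\end{equation}
\end{lemma}

{\it Proof:} Let $m=n+d$ and fix $t\in[0:E-\ell]$. Choose disjoint sets of receivers $\cB_0,\cB_1,\ldots,\cB_m,\mathcal F$ with
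\[
|\cB_0|=t,\qquad|\cB_1|=\cdots=|\cB_m|=b,\qquad|\mathcal F|=N-nb.
\]
This is possible because the sizes add up to $N+t+\ell\le K$. Put $Y_k=Z_{\cB_k}$ for $k\in[0:m]$. For an $n$-subset $\cA\subset[1:m]$, the set $\cQ(\cA)=\mathcal F\cup\bigcup_{k\in\cA}\cB_k$ has $N$ elements, and we put $J_{\cA}=J_{\cQ(\cA)}$.

Among $\cB_1,\ldots,\cB_m$ there are $nb$ receivers inside $\cQ(\cA)$ and $\ell$ outside it. Hence the hypotheses of Lemma \ref{lem:sparse} hold with
\[
v(\tau)=a(b,t+\tau b),\qquad c=g(t+\ell)-g(t)+a(nb,t+\ell).
\]
By (\ref{eq:basic}), $c\ge1$ and $H_0\le K\alpha$. The bracket in (\ref{eq:sparse}) is therefore at most $\lambda+2\lambda+4\le7\lambda$, and
\begin{equation}
n\sum_{\tau=0}^d\pi(\tau)\,a(b,t+\tau b)\le7\lambda\big(a(nb,t+\ell)+g(t+\ell)-g(t)\big). \label{eq:local}
\end{equation}
The distribution $\pi$ does not depend on $t$.

Sum (\ref{eq:local}) over $t\in[t'-\ell:t'']$. For each $\tau\in[0:d]$, the arguments $t+\tau b$ cover $[t':t'']$, so the left side is at least the left side of (\ref{eq:block}). On the right, each increment $g(u+1)-g(u)$ is counted at most $\ell$ times, so the terms in $g$ add up to at most $\ell g(E)\le\ell\beta$.\hfill\QED

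\begin{remark}\label{rem:copy}
In this application, the copies in Lemma \ref{lem:sparse} are conditionally independent given the keys of $\cB_0,\ldots,\cB_m$ alone. Actual transmissions need not be, because they also depend on the remaining keys. The copies are thus new random variables, and this is the non-Shannon step. It replaces the whole bandwidth $\beta$ by the local quantity $c$, which is what allows the inequality to be iterated.
\end{remark}

\subsubsection{Iteration}
Suppose that (\ref{eq:main}) fails. Define $y_j=E/(560\,\kappa\beta D^j)$ for $j\in[1:r]$. Since $\beta$ is below both terms of the minimum,
\begin{equation}
4\beta D^r\le N,\qquad \prod_{j=1}^r\frac{y_j}{2}=\frac{(E/\kappa)^r}{1120^r\beta^rD^{r(r+1)/2}}\ge1120\,\beta\ge4\beta. \label{eq:fail}
\end{equation}

Let $U$ be the power of two in $(2\beta,4\beta]$. There is a factorization
\begin{equation}
U=z_1z_2\cdots z_{r'},\qquad 1\le r'\le r,\qquad z_j\mbox{ a power of two},\qquad 2\le z_j\le y_j. \label{eq:factor}
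\end{equation}
To obtain it, note that the $y_j$ decrease. Discard those below $2$, which only increases the product in (\ref{eq:fail}). Round each remaining $y_j$ down to a power of two, which is at least $y_j/2$. The product of the rounded numbers is at least $U$. Stop at the first partial product that reaches $U$, and reduce its last factor so that it equals $U$.

Since $y_1\ge2$ we have $E\ge5$, so $P=\lfloor E/3\rfloor$ satisfies $P\ge E/5$. Set $u_0=b_0=1$, and for $j\in[1:r']$ define the integers
\[
u_j=z_1\cdots z_j,\qquad n_j=Dz_j,\qquad b_j=n_jb_{j-1}=D^ju_j,\qquad d_j=14\kappa z_jn_j,\qquad\ell_j=d_jb_{j-1}.
\]
Then $\kappa n_j^2=\lambda d_j$, and $b_j\le D^rU\le N$ by (\ref{eq:fail}). Moreover $z_j\le y_j$ gives
\begin{equation}
\ell_j=14\kappa z_jD^ju_j\le\frac{Eu_j}{40\beta}\le\frac{Pu_j}{8\beta}. \label{eq:ell}
\end{equation}
The $u_j$ at least double at each step, so $\sum_{j\ge1}u_j\le2U\le8\beta$. Hence $\sum_j\ell_j\le P$.

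For $j\in[0:r']$ put
\[
t_j=2P-1+\ell_1+\cdots+\ell_j\le3P-1,\qquad V_j=\frac1P\sum_{t=P}^{t_j}a(b_j,t).
\]
We show by induction that $V_j\ge u_j$. For $j=0$ this follows from $a(1,t)\ge1$. For $j\ge1$, apply Lemma \ref{lem:block} with $(b,n,d)=(b_{j-1},n_j,d_j)$, $t'=P$ and $t''=t_{j-1}$. Its remaining conditions hold because $\ell_j\le P$ and $t_j\le E$. We obtain
\[
14\lambda u_j=n_ju_{j-1}\le n_jV_{j-1}\le7\lambda\Big(V_j+\frac{\ell_j\beta}{P}\Big)\overset{(\ref{eq:ell})}{\le}7\lambda\Big(V_j+\frac{u_j}8\Big),
\]
so $V_j\ge u_j$.

It follows that $V_{r'}\ge U>2\beta$. But the sum that defines $V_{r'}$ has at most $2P$ terms, each at most $\beta$, so $V_{r'}\le2\beta$. This contradiction proves (\ref{eq:main}).\hfill\QED

\subsection{Proof of Theorem \ref{thm:order}: The Order of $\beta^*$}\label{sec:order}
The upper bounds come from the first two schemes of Example \ref{ex:schemes}.

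{\it Part 1.} Take $\kappa=\lceil K^{\epsilon/3}\rceil$ and $r=\lceil2/\epsilon\rceil$. Then $D\le14\lceil3(C+1)/\epsilon\rceil$ and $r/(r+1)\ge1-\epsilon/2$. For $K$ large in terms of $\epsilon$ we have $E/\kappa\ge K^{1-\epsilon/2}$, so
\[
(E/\kappa)^{r/(r+1)}\ge K^{(1-\epsilon/2)^2}\ge K^{1-\epsilon}\ge N.
\]
Theorem \ref{thm:main} gives $\beta^*\ge N/(1120D^r)$, and the denominator is bounded in terms of $\epsilon$ and $C$. For the finitely many smaller $K$, use $\beta^*\ge1$.

{\it Part 2.} By (\ref{eq:mono}) we may assume $N=E=N_0$. Take $\kappa=2$, so that $D=D_0$. Let $\eta=\sqrt{\log N_0\log D_0}$ and $r=\lfloor\sqrt{\log N_0/\log D_0}\rfloor+1$. Then $D_0^r\le D_02^\eta$ and $N_0^{1/(r+1)}\le2^\eta$. The two terms in (\ref{eq:main}) are at least
\[
\frac{N_0}{4D_02^\eta}\qquad\mbox{and}\qquad\frac{N_0}{2240\sqrt{D_0}\,2^{1.5\eta}},
\]
which proves (\ref{eq:order}). If $\log\alpha\le N_0^{o(1)}$, then $\log D_0$ and $\eta$ are both $o(\log N_0)$.

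{\it Part 3.} Let $\delta=\log D_0/\log N_0$. If $\beta\le N_0^{1-\epsilon}$, then (\ref{eq:order}) gives
\[
\epsilon\le\delta+1.5\sqrt\delta+\frac{\log2240}{\log N_0}.
\]
If $\delta\le\epsilon^2/6.5$, then $\delta+1.5\sqrt\delta\le2.5\sqrt\delta<0.99\epsilon$, which is impossible for large $N_0$. So $D_0>N_0^{\epsilon^2/6.5}$, and $\log\alpha\ge D_0/14-1-\log(2N_0)\ge N_0^{\epsilon^2/7}$ for large $N_0$.

Finally, apply Theorem \ref{thm:main} with $N=E=N_0$, $r=1$ and $\kappa=2$. It gives
\[
D_0\ge\min\Big\{\frac{N_0}{4\beta},\ \frac{N_0}{2\cdot1120^2\beta^2}\Big\}.
\]
The last assertion follows because $\beta\ge1$ and $D_0\le28\log(2N_0\alpha)$.\hfill\QED

\subsection{Proof of Theorem \ref{thm:barrier}: A Polymatroid with Bandwidth $O(\sqrt K)$}\label{sec:barrier}
We first build a polymatroid on the keys and on auxiliary symbols $J_i$, one for each $\cQ_i$. Let $\mathbf M$ be the real matrix with $\mathbf M(i,k)=1$ if $k\in\cQ_i$ and $\mathbf M(i,k)=0$ otherwise. For a set of rows $\cS$ and a set of columns $\cT$, put
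\[
d(\cS,\cT)=|\cT|-\operatorname{rank}\mathbf M[\cS,\cT]\in[0:K].
\]
Adding a row lowers $d$ by $0$ or $1$. Adding a column raises $d$ by $1$ if the column lies in the span of the columns $\cT$ on the rows $\cS$, and by $0$ otherwise. The increment due to a column is therefore non-increasing in $\cS$.

Let $M=\lceil\sqrt K\rceil$ and $x_+=\max(x,0)$. Define
\begin{align*}
&\rho(0)=1,&&\rho(s)=(M+1-s)_+^2/M^2\quad(s\ge1),\\
&\phi(0)=0,&&\phi(s+1)-\phi(s)=4(M+1-s)_+,\\
&\psi(0)=0,&&\psi(t+1)-\psi(t)=\phi_{\max}+K-t\quad(0\le t<K),
\end{align*}
where $\phi_{\max}=\max_s\phi(s)=2(M+1)(M+2)$. The function $\rho$ is non-increasing, $\rho(1)=1$, and its second differences are at most $2/M^2$. Assign to the set $\{J_i:i\in\cS\}\cup\{Z_k:k\in\cT\}$ the value
\[
F(\cS,\cT)=\psi(|\cT|)+\phi(|\cS|)+\rho(|\cS|)\,d(\cS,\cT).
\]

To prove submodularity, we check that the second difference of $F$ in any two new symbols is at most $0$. Write $s=|\cS|$ and $d=d(\cS,\cT)$.
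\begin{itemize}
\item For two keys, $\psi$ contributes $-1$ and the product term contributes at most $1$.
\item For a key and a symbol $J_i$, only the product term contributes. Its increment in the key is $\rho(s)$ times the increment of $d$. Both factors are non-negative and non-increasing in $\cS$.
\item For two symbols $J_i,J_j$, all contributions vanish if $s>M$. If $s\le M$, then $\phi$ contributes $-4$, and the product term contributes at most
\[
\rho(s+2)d-2\rho(s+1)(d-1)+\rho(s)d\le2K/M^2+2\le4.
\]
\end{itemize}
Adding a key clearly increases $F$. Adding a symbol $J_i$ changes nothing if $s>M$. If $s\le M$, it lowers the product term by at most $K(\rho(s)-\rho(s+1))+1\le2(M+1-s)$, which is less than the increment of $\phi$. So $F$ is a polymatroid.

Let $h=\min\{F,\,F(\emptyset,[1:K])\}$. A truncation of a polymatroid is a polymatroid, and $h(J_i\mid Z_{1:K})=0$. If $\cT\ne[1:K]$, then
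\[
F(\cS,\cT)\le\psi(K-1)+\phi_{\max}+K\le\psi(K)+K=F(\emptyset,[1:K]),
\]
so the truncation leaves $F(\cS,\cT)$ unchanged. With $\beta_0=\phi(1)=4(M+1)\le4\sqrt K+8$, we get
\begin{equation}
h(J_i\mid Z_{\cT})=\beta_0-\mathbf 1\{\cT\cap\cQ_i\ne\emptyset\}\qquad(\cT\ne[1:K]). \label{eq:hj}
\end{equation}
Also $h(Z_k)=\phi_{\max}+K+1\le3K+10\sqrt K+13\le17K$.

Now add the messages, or the one common message, as independent symbols of rank $1$. To add the broadcasts we use the principal extension \cite{Lovasz}: if $h$ is a polymatroid, $\cU$ is a set of its symbols and $\gamma\ge0$, then the rule
\[
h(\cA+X)=\min\{h(\cA)+\gamma,\ h(\cA\cup\cU)\}
\]
extends $h$ to a polymatroid with one more symbol $X$. Add each $X_i$ in this way, with $\cU=\{J_i,W_i\}$ and $\gamma=\beta_0$. Then $h(X_i)\le\beta_0$ and $h(X_i\mid W_i,Z_{1:K})=0$. For $\cT\ne[1:K]$, (\ref{eq:hj}) gives
\[
h(X_i\mid Z_{\cT})=\min\{\beta_0,\,h(J_i\mid Z_{\cT})+1\}=\beta_0,\qquad h(W_i,X_i\mid Z_{\cT})=1+h(J_i\mid Z_{\cT}).
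\]
Hence $h(W_i\mid X_i,Z_{\cT})$ equals $1$ if $\cT\cap\cQ_i=\emptyset$ and $0$ otherwise. Deleting the symbols $J_i$ completes the construction.\hfill\QED

\section{Conclusion}
Against a coalition of all unqualified receivers, polynomial key storage saves little bandwidth over keys as long as the message. The saving is at most a constant factor for groups of size $N\le K^{1-\epsilon}$. For every group size it is at most a factor $N_0^{o(1)}$, provided that $\log\alpha\le N_0^{o(1)}$. Neither non-linear coding nor long messages changes these conclusions, and for $N=E$ they cannot be derived from Shannon-type inequalities on the variables of the problem.

The remaining question is whether $\beta\log(K\alpha)=\Omega(K)$ holds for all schemes with $N=E$. Our argument loses a factor of order $\log(K\alpha)$ in each round. A proof that pays this factor only once would show that the cell scheme of Example \ref{ex:schemes} is order optimal for all $\alpha\ge K$.

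\end{document}
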